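# Between Junction Trees and the Optimum: The Price of Treewidth in Buy-at-Bulk Network Design

Claude

*Autonomous unpublished manuscript*

## Abstract

The junction tree method replaces an optimal buy-at-bulk network for $h$ demand pairs by a collection of trees. It pays separately for every copy of a node or edge, and it loses a factor of $O(\log h)$. We ask how much is lost when graphs of treewidth $w$ are allowed in place of trees.

In undirected graphs the answer depends on where the costs lie. With edge costs and $1\le w\le h/4$, the worst-case loss is $\Omega(\log(h/w)/\log\log(h/w))$ and $O((\log(h/w)+\log\log h)(\log\log h)^2)$. With node costs it remains $\Omega(\log h/\log\log h)$ for every $w\le h/\log^5h$.

For edge costs we also show that $h\log^{O(1)}h$ branching nodes suffice, at a loss of $O(\log\log h)$, when copies are allowed. Finally, for edge costs and $\log h\le F\le h$, we give an $O(\log F\,(\log\log h)^2)$-approximation that runs in time $2^{O(h^2/F)}n^{O(h/F)}$ on $n$-node graphs.

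## 1 Introduction

In buy-at-bulk network design, traffic becomes cheaper when it is aggregated, so a good network balances short routes against shared routes. We use the two-cost form of the problem. The input is an undirected graph $G$ on $n$ nodes and $h$ pairs $s_it_i$ with demands $\delta(i)\ge0$. In the edge-weighted problem, MC, every edge has a nonnegative fixed cost $c$ and a nonnegative length $\ell$. In the node-weighted problem, NMC, these numbers belong to the nodes. A solution consists of an $s_i$–$t_i$ path $P_i$ for each pair, and its value is
$$c\Big(\bigcup_iP_i\Big)+\sum_i\delta(i)\,\ell(P_i).$$
The least value is denoted by $\mathrm{OPT}$. Monotone sub-additive cost functions reduce to this form within a factor of $2+\epsilon$ [7].

Chekuri, Hajiaghayi, Kortsarz and Salavatipour [7] proved two facts about the shape of good solutions. First, some optimum has at most $h^2$ nodes of degree greater than two. Second, an optimum can be traded for *junction trees* at a logarithmic loss. Different junction trees may overlap, and each pays for everything it uses. These facts describe the two ends of a range. We ask what lies between them: how quickly does the loss fall as the trees are allowed to become more complicated?

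An **unfolding** of an instance is a graph $U$ with an incidence-preserving map from its nodes and edges to those of $G$. Each element of $U$ is a *copy* of its image and has the same cost and length. For each pair, $U$ contains a *route* $W_i$ from a copy of $s_i$ to a copy of $t_i$. The value of the unfolding is $c(U)+\sum_i\delta(i)\ell(W_i)$, and its *width* is the treewidth of $U$. Let $\mathrm{OPT}_w$ be the least value of an unfolding of width at most $w$.

The image of an unfolding contains a solution of no greater value. Thus $\mathrm{OPT}_w\ge\mathrm{OPT}$, with equality for some $w=O(h^2)$. A collection of junction trees is an unfolding of width one. Our main theorem shows that, with edge costs, the loss is governed by the ratio $h/w$.

**Theorem 1.1** *Let $1\le w\le h/4$ and $F=\max\{h/w,\log h\}$. Every instance of MC with at most $h$ pairs satisfies*
$$\mathrm{OPT}_w=O\Big(\log F\cdot\log^2\Big(2+\frac{\log h}{\log F}\Big)\Big)\cdot\mathrm{OPT}.$$
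*Some instance of MC with at most $h$ pairs has $\mathrm{OPT}_w/\mathrm{OPT}=\Omega(\log(h/w)/\log\log(h/w))$.*

The upper bound is always $O(\log h)$. It is $o(\log h)$ whenever $w=h^{1-o(1)}$, and it is $O((\log\log h)^3)$ when $w=h/\log^{O(1)}h$.

The junction tree lemma gives the same guarantee for node costs and edge costs. Larger widths separate the two problems.

**Theorem 1.2** *Let $1\le w\le h/4$. Some instance of NMC with at most $h$ pairs has*
$$\mathrm{OPT}_w/\mathrm{OPT}=\Omega\big(\min\{(h/w)^{1/5},\ \log h/\log\log h\}\big).$$

So with node costs, width $h/\log^5h$ improves the worst-case guarantee of trees by a factor of only $O(\log\log h)$.

The first step toward Theorem 1.1 is an approximate counterpart of the $h^2$ bound.

**Theorem 1.3** *For every $A\ge2$, every instance of MC has an unfolding of value $O(\log(2+\log h/\log A))\cdot\mathrm{OPT}$ that is a subdivision of a graph with $A^3h\log^{O(1)}h$ edges.*

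In particular, for each fixed $\epsilon>0$, an unfolding with $O(h^{1+\epsilon})$ branching nodes achieves a constant loss.

Width controls the running time of a dynamic program, which gives the following trade-off. We omit factors polynomial in the input size from running times.

**Theorem 1.4** *For $\log h\le F\le h$, MC has a deterministic $O(\log F\,(\log\log h)^2)$-approximation algorithm with running time $2^{O(h^2/F)}n^{O(h/F)}$.*

### 1.1 Related Work

The ratio $O(\log^4h)$ of [7] was improved for polynomial demands by Kortsarz and Nutov [18]. Gholami and Hajiaghayi [15] recently gave a polynomial-time $O(\log h)$-approximation, which is optimal for NMC unless P = NP. Solutions made of junction trees that pay separately for their overlaps are used explicitly by Chakrabarty et al. [6].

For few pairs, Babay, Dinitz and Zhang [2] use the quadratic bound on branching to solve the related unit-length shallow-light problem in time $n^{O(h^4)}$. Feldmann and Marx [13] use the treewidth of the solution to obtain exact algorithms for directed Steiner networks. Chen et al. [8] show that the largest treewidth of an unweighted graph covered by $h$ shortest paths lies between $\Omega(h\log h)$ and $O(h^2)$.

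One can approximate within a factor $\alpha$ by splitting the pairs into $\alpha$ groups and solving each exactly. This divides the exponent of such algorithms by a polynomial in $\alpha$. Theorem 1.4 divides it by $2^{\Omega(\alpha/(\log\log h)^2)}$, within its range of $F$.

Embeddings that copy vertices were studied by Bartal and Mendel [3] and by Filtser and Le [14]. Mądry's $j$-trees [19] interpolate between trees and general graphs for cut problems, at a loss polylogarithmic in $n$. We know of no earlier work on the trade-off between width and value for buy-at-bulk. Table 1 lists three cases of our bounds.

| Width | Edge costs | Node costs |
|---|---|---|
| $1$ | $\tilde\Theta(\log h)$ | $\tilde\Theta(\log h)$ |
| $h/2^{(\log h)^\gamma}$, fixed $0<\gamma<1$ | $\tilde\Theta(\log^\gamma h)$ | $\tilde\Theta(\log h)$ |
| $h/\log^5h$ | $O((\log\log h)^3)$ | $\tilde\Theta(\log h)$ |

Table 1: The worst case of $\mathrm{OPT}_w/\mathrm{OPT}$. Tildes hide powers of $\log\log h$. The $O(\log h)$ upper bounds come from junction trees.

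**Organization:** Section 2 gives conventions and an overview. Section 3 proves Theorem 1.3. Section 4 proves the upper bound of Theorem 1.1 and then Theorem 1.4. Section 5 contains both lower bounds, and Section 6 lists the remaining gaps.

## 2 Preliminaries

Graphs may have parallel edges, and logarithms are in base 2. Distance, written $\operatorname{dist}$, refers to $\ell$. We assume that $s_i\ne t_i$. We also assume that $h$ exceeds a suitable constant, since giving each pair its own copy of its path loses a factor of at most $h$.

We use the following standard facts about a graph of treewidth at most $w$.

- Its minors have treewidth at most $w$, and its subdivisions have treewidth at most $\max\{w,2\}$.
- Adding a node raises its treewidth by at most one.
- If it has $N$ nodes, then for every $s>0$ one can delete at most $(w+1)N/s$ nodes so that each remaining component has at most $s$ nodes.

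The next lemma is the covering form of the junction tree lemma [6, 7]. We include a short proof based on Cohen's least-element lists [10].

**Lemma 2.1** *For both MC and NMC, $\mathrm{OPT}_1=O(\log h)\cdot\mathrm{OPT}$.*

**Proof.** Work in a component of an optimal solution. For NMC, give edge $uv$ length $(\ell(u)+\ell(v))/2$. This lowers the lengths of all $s$–$t$ walks by the same amount.

Order the terminals at random. The cluster of a terminal $z$ consists of the nodes strictly closer to $z$ than to every earlier terminal. It contains all shortest paths from its nodes to $z$. Take a separate copy of a shortest path tree of each nonempty cluster. Each node lies in at most $1+\frac12+\dots+\frac1{2h}$ clusters in expectation, which bounds the fixed cost.

Consider a pair $st$ at distance $D$, and let $B_j$ be the set of terminals within distance $2jD$ of $s$. If the first terminal of $B_{j+1}$ lies in $B_j$, then its tree contains an $s$–$t$ route of length at most $(4j+1)D$. These events are independent for $j=0,1,\dots$ and have probabilities $|B_j|/|B_{j+1}|$. At most $\log(2h)$ of the probabilities are below $1/2$. Hence the best route has expected length $O(D\log h)$. □

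In Sections 3 and 4 we start from an edge-weighted graph $H$ with simple paths $P_i$. We treat components separately, so $H$ is connected. If $c(H)+\sum_i\delta(i)\ell(P_i)=0$, separate copies of the paths prove our claims. Otherwise we replace zero costs and lengths by negligible positive numbers. None of our bounds depends on how small these numbers are.

We regard each edge as an interval along which its cost and length are spread uniformly. A *point* of $H$ may lie inside an edge. A **drawing** over $H$ is a graph whose nodes are placed at points of $H$ and whose edges are assigned walks between the corresponding points. An edge of the drawing has the cost and length of its walk. Routes and value are defined as for unfoldings.

**Lemma 2.2** *A drawing with routes for all pairs, $m$ edges and treewidth $w$ yields an unfolding of no greater value. This unfolding has width at most $\max\{w,2\}$ and is a subdivision of a graph with at most $m$ edges.*

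**Proof.** Subdivide $H$ wherever a node of the drawing is placed or a walk turns around. Subdivide the edges of the drawing accordingly, and contract those with trivial walks.

For each original edge $e$ of $H$, choose one of its parts with probability equal to the fraction of $e$ that it occupies. Give this part the full cost and length of $e$. Contract the other parts and all their copies. The result is an unfolding over $H$, and every edge keeps its cost and length in expectation. Some outcome therefore has no greater value. Only subdivisions and contractions were used. □

### 2.1 Overview of Algorithmic Ideas

Our first tool is a *backbone* for a set of points. It has nearly linear size, and at each location it preserves distances at all but $O(\log\log h)$ scales. Applied to evenly spaced points on the optimal paths, it gives Theorem 1.3. We may then assume that the network has only slightly more than $h$ edges.

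Next we select a small fraction of the nodes as *hubs*. We look for an unfolding made of small pieces that meet only at hubs. The difficulty is that each piece must buy its own paths to the hubs, and the nearest hub may be very expensive to reach.

We therefore cut each path into *windows*. A window can reach a hub using $K$ times its own cost and $K$ times its own length, and no smaller factor suffices. The first property lets it pay for a path to a hub. The second makes its neighborhood small, so ball growing groups windows of similar length into small pieces.

Each length scale then costs $O(K)$ times the part of the network on which it occurs. A second backbone, built on the hubs, handles all but $O(\log\log h)$ scales at each point.

Windows exist because the cost of an edge can be divided continuously. Theorem 1.2 shows that this step has no substitute for node costs.

## 3 Networks with Few Branching Nodes

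The following construction is a Thorup–Zwick emulator [21], with one copy of $H$ available for each layer. Counting intersections between its paths is an idea of Pettie [20]. The way we route through it follows the analysis of Elkin, Gitlitz and Neiman [11]. See also Kogan and Parter [17] for related constructions for prescribed pairs.

**Lemma 3.1** *For $N,A\ge2$ there is an integer $q=O(\log(2+\log N/\log A))$ with the following property. For every nonempty set $Y$ of at most $N$ points of $H$, there are functions $r_1,\dots,r_q:H\to[0,\infty]$ and a drawing $B$, with a distinguished node at each point of $Y$, such that:*

1. *$B$ has $O(qA^3|Y|)$ nodes and edges, and $c(B)\le2q\,c(H)$.*
2. *Call $D>0$ **regular at** a point $z$ if no $r_j(z)$ lies in $(D,15D]$. If $D$ is regular at $z$ and $y,y'\in Y$ are within distance $D$ of $z$, then $B$ contains a $y$–$y'$ path of length at most $10D$.*

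**Proof.** Subdivide $H$ so that the points of $Y$ are nodes. Break ties between shortest paths consistently, so that any two meet in a subpath or not at all.

Put $a_0=1$ and $a_{j+1}=Aa_j^{4/3}$, and let $q$ be least with $a_q\ge4N$. Let $Y_0=Y$. Obtain $Y_{j+1}$ by keeping each point of $Y_j$ independently with probability $p_j=a_j/a_{j+1}$. Put $r_j(z)=\operatorname{dist}(z,Y_j)$, which is infinite if $Y_j$ is empty.

For each $j<q$ with $Y_j\neq\emptyset$, form two subgraphs of $H$:

- $\Phi_j$ is a shortest path forest joining each point of $Y$ to a nearest point of $Y_j$.
- $\Psi_j$ is the union of the shortest $u$–$v$ paths over all $u,v\in Y_j$ with $\operatorname{dist}(u,v)<r_{j+1}(u)/2$.

Take disjoint copies of these subgraphs, identify all copies of each point of $Y$, and suppress the other nodes of degree two. This is $B$, and its cost is at most $2q\,c(H)$.

Each $\Phi_j$ contributes $O(|Y|)$ edges. To count the edges from $\Psi_j$, let $b(u)$ be the number of points of $Y_j$ at distance less than $r_{j+1}(u)$ from $u$. Suppose that the path for $(u,v)$ meets the path for $(u',v')$ and is at least as long. Then $v,u',v'$ are all within $2\operatorname{dist}(u,v)<r_{j+1}(u)$ of $u$. So there are $O(\sum_{u\in Y_j}b(u)^3)$ paths and intersecting pairs of paths. Each intersection splits each of its two paths at most twice. Thus $\Psi_j$ contributes $O(|Y|+\sum_ub(u)^3)$ edges.

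Given $Y_j$, we have $\Pr[b(u)\ge t]\le(1-p_j)^t$. Hence $\mathbf E[b(u)^3]\le6/p_j^3=6A^3a_j$. Since $\mathbf E|Y_j|=|Y|/a_j$, the expected size of $B$ is $O(qA^3|Y|)$. Also $Y_q=\emptyset$ with probability at least $3/4$. Fix an outcome in which $Y_q=\emptyset$ and the size is at most twice its expectation.

For the second property, take the largest $j$ with $r_j(z)\le D$. Then $0\le j<q$, and regularity gives $r_{j+1}(z)>15D$. The forest $\Phi_j$ joins $y$ and $y'$ to points $u,u'\in Y_j$ by paths of length at most $2D$. We have $\operatorname{dist}(u,u')\le6D$ and $r_{j+1}(u)>12D$. So $\Psi_j$ contains a shortest $u$–$u'$ path, and the total length is at most $10D$. □

**Lemma 3.2** *Given $h$ paths $P_i$ in $H$ and $A\ge2$, there is a drawing with $A^3h\log^{O(1)}h$ edges and cost $O(\log(2+\log h/\log A))\,c(H)$ in which pair $i$ has a route of length at most $20\,\ell(P_i)$.*

**Proof.** Take $q$ from Lemma 3.1 with $N=h^2$, so that $16^q=\log^{O(1)}h$. Divide each $P_i$ into $16^q$ parts of equal length $u_i$. Let $Y$ consist of all their endpoints. Then $|Y|\le h(16^q+1)\le N$, and the drawing $B$ has the required size and cost.

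To route pair $i$, start at $s_i$. At the current point $z$, each value $r_j(z)$ prevents at most one of $u_i,16u_i,\dots,16^qu_i$ from being regular. So some $16^tu_i$ with $0\le t\le q$ is regular at $z$. Advance by $16^t$ parts of $P_i$, or to $t_i$ if fewer remain. This move has length at most $10\cdot16^tu_i$ in $B$.

All moves before the last have total length at most $10\,\ell(P_i)$. The last has length at most $10\cdot16^qu_i=10\,\ell(P_i)$. □

Theorem 1.3 follows by applying Lemmas 3.2 and 2.2 to an optimal solution.

## 4 The Edge-Weighted Problem

The main work is the following theorem, whose bounds do not depend on the number of pairs.

**Theorem 4.1** *Let $H$ be an edge-weighted graph with at most $m$ edges, and let $P_i$ be simple paths in $H$ with demands $\delta(i)\geq 0$. Let $A\ge2$, let $M$ be an integer with $2\le M\le m$, and put $\lambda=\log(2+\log m/\log A)$. There is an unfolding of width*
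$$O\big(M+\lambda A^3(m/M)\log m\big)$$
*and value*
$$O(\lambda\log M)\,c(H)+O(\log M)\sum_i\delta(i)\ell(P_i).$$

First replace every node of $H$ by a path of edges with negligible cost and length. We obtain a graph with maximum degree three, at most $2m$ nodes and at most $3m$ edges. We will also attach some negligible pendant edges. Contracting all copies of the added edges at the end gives an unfolding over the original graph.

Throughout the proof,
$$k=\lceil2\log M\rceil+16,\qquad K=600k.$$

### 4.1 Choosing the hubs

Say that $x$ *reaches $y$ within* $(C,L)$ if some walk from $x$ to $y$ has both cost at most $C$ and length at most $L$.

**Lemma 4.2** *One can attach $O((m/M)\log m)$ new leaves, called hubs, so that the following holds for all $C,L>0$. If a point $x$ on one of the paths reaches no hub within $(6C,6L)$, then the set of points that it reaches within $(C,L)$ contains fewer than $M$ nodes and has cost at most $4MC$.*

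**Proof.** The cost of a simple path is between one and $3m$ times the cost of its most expensive edge. Rounded up to a power of two, it therefore takes $O(m\log m)$ values. The same holds for lengths.

For each node $v$ and each such rounded cost $C'$ and length $L'$, consider the set of nodes that $v$ reaches within $(C',L')$. There are $m^{O(1)}$ such sets. The greedy algorithm hits all those of size at least $M$ with $O((m/M)\log m)$ nodes. Take this hitting set to be nonempty, and attach a hub to each of its nodes. Each new edge has positive cost and length, at most half the smallest existing cost and length respectively.

Suppose that $x$ reaches $M$ old nodes within $(C,L)$. One of them, $v$, reaches all of them by simple paths within $(2C,2L)$. After rounding, we see that $v$ reaches the hitting set within $(4C,4L)$. Since $M\ge2$, the new edges have cost at most $C$ and length at most $L$. So $x$ reaches a hub within $(6C,6L)$. This proves the bound on nodes.

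Every point reached within $(C,L)$ is at cost at most $C$, along its edge, from $x$ or from a reached node. Degrees are now at most four. So these points have total cost at most $4(M-1)C+2C\le4MC$. □

Let $Y$ be the set of hubs. No path $P_i$ uses a pendant edge, so all the paths are at distance at least some $\eta>0$ from $Y$.

### 4.2 Cutting paths into windows

For a segment $\sigma$ of a path $P_i$, define
$$g(\sigma)=\min_Q\ \max\Big\{\frac{c(Q)}{c(\sigma)},\frac{\ell(Q)}{\ell(\sigma)}\Big\},$$
where $Q$ ranges over walks from a point of $\sigma$ to a hub. The minimum exists because it suffices to consider simple paths that start at an endpoint or a node of $\sigma$.

The function $g$ is continuous in the endpoints of $\sigma$, and it does not increase when $\sigma$ is enlarged. Moreover $g(\sigma)\ge\eta/\ell(\sigma)$. A **window** is a segment with $g(\sigma)=K$.

**Lemma 4.3** *If $g(P_i)\le K$, then $P_i$ has a finite sequence of windows of total length $O(\ell(P_i))$ with the following properties. The first contains $s_i$ and the last contains $t_i$. Consecutive windows intersect, and their lengths are within a factor of six.*

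**Proof.** Parametrize $P_i$ by length. Starting at $s_i$, cut off an initial window for as long as the remaining segment has $g\le K$. The intermediate value theorem supplies each window. The process ends because windows have length at least $\eta/K$.

Suppose that a remainder follows the last window $[x,y]$. Then $g([y,t_i])>K\ge g([x,t_i])$, so we can add a window $[x',t_i]$ with $x\le x'\le y$. The windows chosen so far have total length at most $2\ell(P_i)$.

Now consider consecutive windows $\sigma=[x,y]$ and $\sigma'=[x',y']$, where $x\le x'\le y\le y'$. If their lengths are within a factor of two, do nothing. Otherwise assume by symmetry that $\ell(\sigma)>2\ell(\sigma')$, and put $\gamma=x'-x$. Then $\ell(\sigma')<\gamma\le\ell(\sigma)\le2\gamma$.

Let $J$ be least with $\gamma/2^J\le\ell(\sigma')$. For $1\le j\le J$, put $x_j=x'-\gamma/2^j$. The segment $[x_j,y]$ lies in $\sigma$, while $[x_j,y']$ contains $\sigma'$. Hence some $\tau_j=[x_j,y_j]$ with $y\le y_j\le y'$ is a window. Its length satisfies
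$$\gamma/2^j\le\ell(\tau_j)\le\gamma/2^j+\ell(\sigma')\le3\gamma/2^j.$$

Insert $\tau_1,\dots,\tau_J$ between $\sigma$ and $\sigma'$. All these windows contain $x'$, and consecutive lengths are within a factor of six. The inserted windows have total length at most $3\ell(\sigma)$. □

Fix such a sequence for every path with $g(P_i)\le K$. The *scale* of a window $\sigma$ is $\lceil\log\ell(\sigma)\rceil$.

We next choose disjoint representatives, in the spirit of the center packings of [4, 15]. For each scale, scan its windows from all the sequences in order of increasing cost. Keep a window if it is disjoint from those already kept at that scale. Every window $\sigma$ then has a *representative*: a kept window of the same scale that meets $\sigma$ and costs at most $c(\sigma)$.

For each kept window $\tau$, fix an *exit*, which is a walk from $\tau$ to a hub with cost at most $Kc(\tau)$ and length at most $K\ell(\tau)$. Let $\operatorname{hub}(\sigma)$ be the hub at the end of the exit of the representative of $\sigma$.

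### 4.3 Proof of Theorem 4.1

**Tasks.** We divide the routing into tasks. Each task has a *support* in $H$, a *weight* $C$ and an integer *scale* $b$. There are four kinds.

1. For consecutive windows $\sigma,\sigma'$, join $\operatorname{hub}(\sigma)$ to $\operatorname{hub}(\sigma')$. The support is the union of the two windows and their representatives. The weight is the larger of $c(\sigma)$ and $c(\sigma')$, and the scale is the larger of their scales.
2. For the first or last window $\sigma$ of a sequence, join the corresponding terminal to $\operatorname{hub}(\sigma)$. The support is $\sigma$ together with its representative. The weight is $c(\sigma)$, and the scale is that of $\sigma$.
3. If $g(P_i)>K$ and $\operatorname{dist}(P_i,Y)\le K\ell(P_i)$, join $s_i$ to $t_i$. The support is $P_i$, the weight is $c(P_i)$, and $b=\lceil\log\ell(P_i)\rceil$.
4. If $\operatorname{dist}(P_i,Y)>K\ell(P_i)$, which implies $g(P_i)>K$, do the same with $b=\lceil\log(\operatorname{dist}(P_i,Y)/K)\rceil$.

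Every task has two properties.

**(a)** Its support is connected, has cost between $C$ and $4C$, and has length at most $4\cdot2^b$.

**(b)** Some point of its support reaches no hub within $(48kC,\,48k2^b)$.

Property (a) is immediate. For (b), a support of the first three kinds contains a segment with cost $C$, length greater than $2^b/12$ and $g\ge K$. A walk from this segment within the stated budget would give $g\le576k<K$. For the fourth kind, every hub is farther than $K2^{b-1}$.

**Easy tasks.** Apply Lemma 3.1 to $Y$, with $N=2m$. This gives a backbone $B$ and $q=O(\lambda)$. Add a separate copy of a shortest path forest from the terminals to $Y$, and identify its roots with the hubs in $B$.

Put $D_b=2K2^b$. Call a task of the first three kinds *easy* if $D_b$ is regular at some point $z$ of its support. All other tasks are *hard*.

The hubs named in an easy task are within distance $(K+4)2^b\le D_b$ of $z$. So is the nearest hub to any terminal named in it. By Lemma 3.1, the backbone and the forest perform the task with length at most $12D_b$.

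Let $H_b$ be the union of the supports of the hard tasks of scale $b$. At any point $z$, the number $D_b$ fails to be regular for at most $4q$ values of $b$. If $z$ lies in the support of a task of the fourth kind, then
$$K2^{b-1}<\operatorname{dist}(z,Y)\le(K+1)2^b,$$
which holds for at most two values of $b$. Therefore
$$\sum_bc(H_b)\le(4q+2)\,c(H).\tag{1}$$

**Hard tasks.** We group the hard tasks of each scale $b$ by ball growing [1]. Among those not yet grouped, choose one of largest weight $C$, and let $X_0$ be its support. Let $X_{j+1}$ be the union of the supports of the ungrouped hard tasks of scale $b$ that meet $X_j$.

Let $x\in X_0$ be the point given by (b). By (a), it reaches every point of $X_k$ within $(4(k+1)C,\,4(k+1)2^b)$, and hence within $(8kC,\,8k2^b)$. Lemma 4.2 shows that $X_k$ contains fewer than $M$ nodes and that
$$c(X_k)\le32kMC\le2^kC.$$
Since $c(X_0)\ge C$, there is a $j<k$ with $c(X_{j+1})\le2c(X_j)$.

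Form a group from the tasks that define $X_{j+1}$, and add a *piece* for it to the drawing. The piece consists of a new copy of $X_{j+1}$, together with a new copy of the exit of each representative occurring in the group. Each exit is a single edge of the drawing and ends at its hub in $B$.

The piece performs each task of the first two kinds with length at most $(2K+4)2^b$. It performs each task of the last two kinds along an exact copy of $P_i$. Repeat until every hard task is grouped.

**Cost.** The representatives in a group lie in $X_{j+1}$. They have scales between $b-3$ and $b$, and those of equal scale are disjoint. So their exits cost at most $4Kc(X_{j+1})$, and the whole piece costs at most $2(4K+1)c(X_j)$.

At a fixed scale, the sets $X_j$ of different groups are disjoint, because every remaining task that meets one is removed with its group. The pieces of scale $b$ therefore cost $O(K)\,c(H_b)$. By (1), the whole drawing costs $O(qK)\,c(H)$, including the backbone and the forest.

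**Length.** If $g(P_i)\le K$, concatenate the walks that perform the tasks of $P_i$. By Lemma 4.3 their total length is $O(K)\,\ell(P_i)$. Otherwise $P_i$ has a single task. It is performed with length $\ell(P_i)$ if it is hard, and with length $O(K)\,\ell(P_i)$ if it is easy.

**Width.** Delete the $O(qA^3|Y|)$ nodes of $B$. What remains is a forest and disjoint copies of the sets $X_{j+1}$. Each such copy becomes a union of paths after fewer than $M$ nodes are deleted. The treewidth is thus $O(qA^3|Y|+M)$, and Lemma 2.2 completes the proof. □

The theorem also has a form that does not mention costs or demands.

**Corollary 4.4** *Let $H$ be a connected graph with $m\ge4$ edges of positive length, and let $\log m\le F\le m^{1/4}$. There is a distribution over unfoldings of width $O(m/F)$ that route all node pairs, in which every edge has $O(\log F\log\log m)$ copies in expectation and every pair has expected stretch $O(\log F)$.*

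**Proof.** Apply Theorem 4.1 to shortest paths, with $A=2$ and $M=\lceil F^3\rceil$. Write its value bound as $\alpha c(H)+\beta\sum_i\delta(i)\ell(P_i)$.

Associate with each unfolding of the permitted width the vector of its edge multiplicities divided by $\alpha$ and its stretches divided by $\beta$. Suppose that no convex combination of these vectors has all coordinates below 2. Then some probability vector $y$ has inner product at least 2 with all of them. Setting $c(e)=y_e/\alpha$ and $\delta(i)=y_i/(\beta\ell(P_i))$ contradicts the theorem. □

### 4.4 Proof of the upper bound in Theorem 1.1

Put $\mu=\log(2+\log h/\log F)$. Apply Lemma 3.2 with $A=F$ to an optimal solution. The resulting drawing has value $O(\mu)\cdot\mathrm{OPT}$. Since $F\ge\log h$, it has at most $m=\lceil F^\kappa h\rceil$ edges for an absolute constant $\kappa$. Let $M=\lceil F^{\kappa+6}\rceil$.

If $M>\sqrt h$, then $\log F=\Omega(\log h)$ and Lemma 2.1 suffices.

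Otherwise regard the drawing as an edge-weighted graph, with its routes as the paths, and apply Theorem 4.1 with $A=F$. Here $\log m=O(\log h)$ and $\lambda=O(\mu)$. We obtain value $O(\mu^2\log F)\cdot\mathrm{OPT}$ and width
$$O\Big(\sqrt h+\frac{h\log h\log\log h}{F^3}\Big).$$
Since $\log h\le F\le h^{1/12}$, this width is at most $h/F\le w$ for large $h$. An unfolding of a drawing is again a drawing over the original graph, so Lemma 2.2 finishes the proof. □

### 4.5 The approximation algorithm

The next lemma is a dynamic program over the treewidth of the solution, in the spirit of [13].

**Lemma 4.5** *For MC and $w\ge1$, a solution of value at most $\mathrm{OPT}_w$ can be found in time $2^{O(hw)}n^{O(w)}$.*

**Proof.** Call a tuple $(T_1,\dots,T_h)$ of node sets *narrow* if
$$\Big|\bigcup_i\big(T_i\setminus\{s_i,t_i\}\big)\Big|\le w+1.$$
There are at most $(n+1)^{w+1}2^{(w+3)h}$ narrow tuples.

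A *formula* is a rooted binary tree labeled by narrow tuples as follows. A leaf specifies an edge $e=uv$ and a set $I$ of pairs. Its tuple has $T_i=\{u,v\}$ for $i\in I$ and $T_i=\emptyset$ otherwise, and its price is $c(e)+\ell(e)\sum_{i\in I}\delta(i)$. The tuple of an internal node is the coordinatewise symmetric difference of its children's tuples. The price of a formula is the sum over its leaves.

We compute a cheapest formula for every tuple by finalizing tuples in order of price, as in Knuth's extension of Dijkstra's algorithm [16]. This takes time polynomial in the number of tuples.

Consider a formula whose root has $T_i=\{s_i,t_i\}$ for all $i$. The edges that its leaves assign to pair $i$ form a multigraph whose odd-degree nodes are exactly $s_i$ and $t_i$. They therefore contain an $s_i$–$t_i$ path. These paths have value at most the price of the formula.

Conversely, take an unfolding $U$ of width at most $w$. By duplicating bags, obtain a binary tree decomposition in which each edge of $U$ is assigned its own leaf. Label that leaf with the image of the edge and the pairs whose routes use it. Discard subtrees containing no edge, and suppress tree nodes with one child.

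Consider the edges of $W_i$ assigned below a given bag. A node with odd degree in these edges is an end of $W_i$ or belongs to that bag. Hence every resulting tuple is narrow. We obtain a formula with the required root whose price is the value of $U$. □

Theorem 1.4 follows from Lemma 4.5 and Theorem 1.1 with $w=\lfloor h/F\rfloor$.

## 5 Lower Bounds

Both lower bounds use the same graphs, obtained by Erdős's deletion method [12]. In both instances all demands are equal, and all weighted elements have cost one and length one.

**Lemma 5.1** *Let $d\ge10^6$, $t\ge3$ and $n\ge d^{t+1}$ be integers. There is a graph with at most $n$ nodes, at least $nd/8$ edges, all degrees in $[d/8,2d]$ and girth greater than $t$, in which every nonempty set of $s\le n/d^3$ nodes spans fewer than $2s$ edges.*

**Proof.** Take the random graph $G(n,d/n)$. The probability that the last property fails is at most
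$$\sum_{1\le s\le n/d^3}\Big(\frac{en}s\Big)^s\Big(\frac{esd}{4n}\Big)^{2s}\le\sum_{s\ge1}(2/d)^s<0.1.$$

The expected number of cycles of length at most $t$ is at most $d^t\le n/10$. The expected number of edges with an end of degree greater than $2d$ is at most $nde^{-d/3}\le n/10$. With probability at least $0.9$ there are at least $0.4nd$ edges. So some outcome has the last property, at least $0.4nd$ edges, at most $n$ short cycles, and at most $n$ edges at nodes of large degree.

Delete those edges and one edge from each short cycle. At least $nd/4$ edges remain. Then repeatedly delete nodes of degree less than $d/8$, which removes at most $nd/8$ further edges. □

In the next two proofs, if no positive integer $\alpha$ satisfies the stated conditions, the claimed bound is a constant and holds trivially.

### 5.1 Proof of the lower bound in Theorem 1.1

Let $\alpha$ be the largest positive integer such that $d=10^6\alpha$ satisfies $(2d)^{8\alpha+10}\le h/w$. Then $\alpha=\Theta(\log(h/w)/\log\log(h/w))$. Take $G$ from Lemma 5.1 with $n=\lfloor h/(4d^3)\rfloor$ and $t=8\alpha+3$.

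Make a pair from the ends of every path with three edges. The number $h'$ of pairs satisfies
$$h/3000\le nd^3/600\le h'\le4nd^3\le h.$$
Give each pair demand $nd/h'$. Buying all of $G$ shows that $\mathrm{OPT}\le4nd$.

Suppose that an unfolding $U$ of width at most $w$ has value at most $4\alpha nd$. It has at most $4\alpha nd$ edges and, after discarding isolated nodes, at most $8\alpha nd$ nodes. At least $h'/2$ routes have length at most $8\alpha$; call these routes short. By the girth bound, the image of a short route contains the three-edge path of its pair.

Choose a set $S$ of at most $16\alpha d^4w$ nodes such that each component of $U-S$ has at most $n/d^3$ nodes. If a short route meets $S$, its pair has an end within distance $8\alpha$ of the image of $S$. The number of such pairs is at most
$$|S|\,(2d)^{8\alpha+1}(2d)^3\le\alpha w(2d)^{8\alpha+8}<h'/4.$$
So at least $h'/4$ three-edge paths lie in images of components of $U-S$.

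Let $X$ be such an image. Every subgraph of $X$ has a node of degree at most three, so $X$ has an orientation with outdegrees at most three. Counting by middle edges, as in [9], the number of three-edge paths in $X$ is at most
$$\sum_{u\to v}\deg_X(u)\deg_X(v)\le2d\cdot3\sum_u\deg_X(u)=12d\,|E(X)|.$$
Over all components this is at most $48\alpha nd^2<h'/4$, a contradiction. Hence $\mathrm{OPT}_w>\alpha\cdot\mathrm{OPT}$. □

### 5.2 Proof of Theorem 1.2

Let $\alpha$ be the largest positive integer such that $d=10^6\alpha$ satisfies both $d^{6\alpha+3}\le h$ and $d^5\le h/w$. Then $\alpha$ has the order stated in the theorem. Take $G$ from Lemma 5.1 with $n=\lfloor h/d\rfloor$ and $t=6\alpha$.

Make a pair from every edge, so that $nd/8\le h'\le h$, and give each pair demand $n/h'$. Costs and lengths are now on the nodes, and $\mathrm{OPT}\le3n$.

Suppose that an unfolding $U$ of width at most $w$ has value at most $3\alpha n$. It has at most $3\alpha n$ nodes, and at least half of its routes have at most $6\alpha$ nodes. By the girth bound, each of these routes uses a copy of the edge that defines its pair. Thus at least $nd/16$ distinct edges of $G$ have a copy in $U$.

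Choose a set $S$ of at most $6\alpha d^3w$ nodes such that each component of $U-S$ has at most $n/d^3$ nodes. The number of edges of $G$ with a copy incident to $S$ is at most
$$2d|S|\le12\alpha d^4w\le12\alpha h/d\le24\alpha n.$$
By Lemma 5.1, at most $2|V(U)|\le6\alpha n$ edges of $G$ have a copy inside a component of $U-S$. The total is at most $30\alpha n<nd/16$, a contradiction. Hence $\mathrm{OPT}_w>\alpha\cdot\mathrm{OPT}$. □

## 6 Discussion and Future Work

The two bounds in Theorem 1.1 differ by a factor polynomial in $\log\log h$. This gap matters most when $h/w$ is polylogarithmic or smaller. Two of the $\log\log h$ factors come from the two uses of Lemma 3.1. One of them would disappear if a constant-factor unfolding with $h\log^{O(1)}h$ branching nodes always existed, and we do not know whether it does.

For node costs and $w\le h/\log^5h$, a factor of $\log\log h$ separates Theorem 1.2 from Lemma 2.1. We have not determined the loss at larger widths.

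Our lower bounds concern unfoldings and are not hardness results. It remains open whether NMC admits the time–approximation trade-off of Theorem 1.4 by some other method.
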